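# Typical and Almost-Sure Rates in Universal Agnostic Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanneke and Moran (2026) proved that the optimal universal rate for agnostic binary classification is $e^{-n}$, $e^{-o(n)}$, $o(n^{-1/2})$, or arbitrarily slow. In the third case, every prescribed rate below $n^{-1/2}$ fails infinitely often. We determine how often. For every class in this case and every regularly growing $\psi(n)=O(\sqrt{\log n})$, the best learner misses the rate $n^{-1/2}e^{-\psi(n)}$ on $\Theta(\psi(N)^2)$ of the doublings of the sample size up to $N$. Outside a set of sample sizes of logarithmic density zero, the optimal rate is therefore exactly $n^{-1/2}e^{-o(\sqrt{\log n})}$. We also strengthen the $o(n^{-1/2})$ bound to hold almost surely, with no iterated logarithm. Finally, we show that these two improvements in general require different learners.

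## 1 Introduction

A universal learning rate describes how the excess risk of an algorithm decays when the distribution is fixed and the sample grows. Hanneke and Moran (2026) classified these rates for agnostic binary classification. Finite classes have rate $e^{-n}$, and infinite classes with no infinite Littlestone tree have rate $e^{-o(n)}$. Classes with an infinite VCL tree require arbitrarily slow rates. All other classes, including thresholds on $\mathbb R$ and halfspaces in $\mathbb R^d$, have the *super-root* rate $o(n^{-1/2})$.

The super-root rate gives no quantitative gain over $n^{-1/2}$. For each $R(n)=o(n^{-1/2})$ and each learner, some distribution makes the expected excess risk exceed $R(n)$ infinitely often. However, this lower bound is proved only along a very sparse sequence of sample sizes. It leaves open whether a rate such as $n^{-1/2}(\log n)^{-10}$ must fail at most sample sizes or at very few.

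We answer this question up to constant factors for every class in the super-root category. The rate just mentioned, for instance, can be met on all but $O((\log\log N)^2)$ of the $\log_2N$ doublings of the sample size up to $N$, and this count is optimal. The general result yields a tetrachotomy for typical sample sizes, in which the third rate beats $n^{-1/2}$ by more than any power of $\log n$. We also classify the rates attainable along almost every sample sequence.

**Background:** Lower bounds for a fixed distribution at infinitely many sample sizes were studied by Antos and Lugosi (1998). Bousquet et al. (2021) classified universal rates in the realizable case, and Bousquet et al. (2023) studied their constant factors. Hanneke and Xu (2025) showed that empirical risk minimization has agnostic rate exactly $o(n^{-1/2})$ on infinite VC classes. The closest work to ours is Hanneke and Moran (2026), and we strengthen both halves of its super-root theorem.

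Subsequent work has sharpened uniform agnostic bounds (Mathiasen et al., 2026) and realizable multiclass universal rates (Pabbaraju, 2026), and has studied bounds that depend on the marginal (Devale et al., 2026). For squared loss, Høgsgaard et al. (2026) proved a conflict between exponential universal rates and minimax rates, similar in spirit to our Theorem 4. We know of no published bound, for general concept classes, on how often a prescribed super-root rate must fail.

**Technical contributions and challenges:** The upper bound runs a halving argument (Barzdin and Freivalds, 1972; Littlestone, 1988) across sample sizes. We group classifiers into small cells, minimize the empirical risk in each cell, and let the plausible cells vote. A poor vote forces a constant fraction of these cells to become permanently implausible soon afterward.

To carry this out when the VC dimension is infinite, we build trees of classifiers from unlabeled data and analyze them by chaining (Dudley, 1978). The construction uses the pattern avoidance functions of Bousquet et al. (2021) and the enumeration of labelings used by Hopkins et al. (2022) and by Hanneke and Moran. The reduction to Bayes-realizable distributions, and the use of majority votes for them, also come from Hanneke and Moran.

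Like theirs, our lower bound places noisy labels on a random branch of a Littlestone tree. Their marginal is supported on the branch, so deep points reveal it and must be given extremely small mass. We hide the branch among nodes with purely random labels, which allows geometrically decaying masses. Marginals that do not depend on the target also appear in the realizable lower bounds of Antos and Lugosi (1998) and Bousquet et al. (2023).

## 2 Summary of the Main Results

We work under the assumptions of Hanneke and Moran (2026). The instance space $\mathcal X$ is Polish, the nonempty class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ is image admissible Suslin, and learners are universally measurable. The classifier $\hat h_n$ is trained on the first $n$ terms of an i.i.d. sequence from an arbitrary distribution $P$ on $\mathcal X\times\{0,1\}$. Write
$$\mathrm{er}(f)=P(f(X)\ne Y),\qquad \mathcal E(f)=\mathrm{er}(f)-\inf_{h\in\mathcal H}\mathrm{er}(h),$$
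and $\log x=\ln\max\{x,e\}$. Constants in asymptotic notation may depend on $P$.

For $A\subseteq\mathbb N$, put $\lambda(A)=\sum_{n\in A}1/n$ and $\lambda_N(A)=\lambda(A\cap[1,N])$. This gives each doubling of the sample size roughly the same weight. Call $A$ **negligible** if $\lambda_N(A)=o(\log N)$. Let $R$ be a nonincreasing function on $(0,\infty)$ that tends to zero.

- $\mathcal H$ is **typically learnable at rate $R$** if there is a learner such that, for every $P$, there are $C,c>0$ with $\mathbf E\,\mathcal E(\hat h_n)\le CR(cn)$ for all $n$ outside a negligible set.
- $\mathcal H$ is **almost surely learnable at rate $R$** if there is a learner such that, for every $P$, with probability one, $\mathcal E(\hat h_n)\le R(n)$ for all large $n$.

For a nondecreasing $\psi:(0,\infty)\to[0,\infty)$, set
$$R_\psi(n)=n^{-1/2}e^{-\psi(n)}.$$

**Theorem 1.** *Let $|\mathcal H|\ge2$.*

1. *If $\mathcal H$ is finite, it is typically learnable at rate $e^{-n}$, and at no rate $e^{-\psi(n)}$ with $\psi(n)/n\to\infty$.*
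2. *If $\mathcal H$ is infinite and has no infinite Littlestone tree, it is typically learnable at every rate $e^{-\psi(n)}$ with $\psi(n)=o(n)$, but not at rate $e^{-n}$.*
3. *If $\mathcal H$ has an infinite Littlestone tree and no infinite VCL tree, it is typically learnable at rate $R_\psi$ if and only if $\psi(n)=o(\sqrt{\log n})$.*
4. *If $\mathcal H$ has an infinite VCL tree, it is not typically learnable at any rate.*

Items 1, 2 and 4 follow from known results by short arguments. Item 3 rests on our main quantitative result. Call $\psi\ge1$ a **gauge** if it is nondecreasing and unbounded, $\psi(n)=O(\sqrt{\log n})$, and $\psi(n^2)=O(\psi(n))$. Gauges can grow arbitrarily slowly. For a given learner and distribution, define the **exceptional sets**
$$A_\psi=\{n:\mathbf E\,\mathcal E(\hat h_n)>R_\psi(n)\},\qquad \hat A_\psi=\{n:\mathcal E(\hat h_n)>R_\psi(n)\}.$$

**Theorem 2.** *Let $\psi$ be a gauge.*

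1. *If $\mathcal H$ has no infinite VCL tree, there is a learner with the following property. For every $P$ there is a nonrandom set $A$ with*
$$\lambda_N(A)=O(\psi(N)^2)$$
*such that $A_\psi\subseteq A$ and $\hat A_\psi\setminus A$ is almost surely finite. This learner also satisfies $\mathbf E\,\mathcal E(\hat h_n)\le O(\psi(n)n^{-1/2})$ at all sample sizes.*
2. *If $\mathcal H$ has an infinite Littlestone tree, then for every learner there is a $P$ for which $\lambda_N(A_\psi)=\Omega(\psi(N)^2)$ and, almost surely, $\lambda_N(\hat A_\psi)=\Omega(\psi(N)^2)$.*

Next we discard no sample sizes, and ask for convergence along the sample sequence.

**Theorem 3.** *The following hold for every $\mathcal H$.*

1. *If $\mathcal H$ has no infinite Littlestone tree, it is almost surely learnable at rate $R=0$.*
2. *If $\mathcal H$ has an infinite Littlestone tree and no infinite VCL tree, there is a learner such that, for every $P$,*
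$$\lim_{N\to\infty}\mathbf E\Big[\sup_{n\ge N}\sqrt n\,\mathcal E(\hat h_n)_+\Big]=0.$$
*In particular, $\mathcal E(\hat h_n)_+=o(n^{-1/2})$ almost surely. The class is not almost surely learnable at any fixed rate $R(n)=o(n^{-1/2})$.*
3. *If $\mathcal H$ has an infinite VCL tree, it is not almost surely learnable at any rate.*

For comparison, the super-root upper bound of Hanneke and Moran controls $\sqrt n\,\mathbf E\,\mathcal E(\hat h_n)$, whereas Theorem 3 places both the supremum and the positive part inside the expectation. Their lower bound makes $A_\psi$ infinite, whereas Theorem 2 gives its optimal size.

The learner of Theorem 2 may lose a factor $\psi(n)$ at exceptional sample sizes. Some loss is unavoidable.

**Theorem 4.** *There is a class of VC dimension at most $2$, with an infinite Littlestone tree, that has the following property. For every gauge $\psi(n)=o(\sqrt{\log n})$, no learner satisfies both $\mathbf E\,\mathcal E(\hat h_n)\le O(n^{-1/2})$ and $\lambda_N(A_\psi)=O(\psi(N)^2)$ for all $P$.*

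Thus Theorem 2 cannot be obtained by a better analysis of empirical risk minimization, or of any other learner with the super-root rate.

## 3 Additional Definitions and Notation

For a sequence $y$, write $y_{<k}=(y_1,\dots,y_{k-1})$, and define $y_{\le k}$ similarly.

**Definition 5** (Bousquet et al., 2021). An *infinite Littlestone tree* for $\mathcal H$ is a family of points $x_u\in\mathcal X$, indexed by finite binary strings, such that for every $y\in\{0,1\}^{\mathbb N}$ and every $K$, some $h\in\mathcal H$ has $h(x_{y_{<k}})=y_k$ for all $k\le K$. An *infinite VCL tree* is defined in the same way, with $y_k\in\{0,1\}^k$, $x_{y_{<k}}\in\mathcal X^k$, and $h$ applied coordinatewise.

A class with an infinite VCL tree also has an infinite Littlestone tree.

Let $P_X$ be the marginal of $P$, let $\rho(f,g)=P_X(f\ne g)$, and let $\widehat{\mathrm{er}}_S$ denote empirical risk on a sample $S$. Note that $|\mathcal E(f)-\mathcal E(g)|\le\rho(f,g)$.

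The distribution $P$ is *realizable* if $\inf_{\mathcal H}\mathrm{er}=0$, and *Bayes-realizable* if $\inf_{\mathcal H}\mathrm{er}$ equals the Bayes risk. In the latter case, for any Bayes classifier $h^\star$,
$$\mathcal E(f)=\int\big|2P(Y=1\mid X=x)-1\big|\,\mathbb 1[f(x)\ne h^\star(x)]\,dP_X(x).\tag{1}$$

Our learners apply universally measurable maps finitely many times and break ties lexicographically, so they are universally measurable. All probability spaces are completed.

## 4 Supporting Lemmas

We begin with three known results. Parts (a) and (b) of the first are in the form recorded by Hanneke and Moran (2026, Section 5). Call a map $g:\mathcal X^\kappa\to\{0,1\}^\kappa$ *valid* for a distribution $Q$ if $g(X_1,\dots,X_\kappa)\ne(Y_1,\dots,Y_\kappa)$ almost surely under $Q^\kappa$.

**Lemma 6** (Bousquet et al., 2021).

*(a) Suppose $\mathcal H$ has no infinite Littlestone tree. There is a learner such that, for every realizable $Q$, its output on $S\sim Q^b$ has error zero with probability tending to one as $b\to\infty$.*

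*(b) Suppose $\mathcal H$ has no infinite VCL tree. To each sample $S$ of size $b\ge1$ one can assign, universally measurably, an integer $1\le\kappa\le b$ and a map $g_S:\mathcal X^\kappa\to\{0,1\}^\kappa$, so that the following holds. For every realizable $Q$ and $S\sim Q^b$, the map $g_S$ is valid for $Q$ with probability tending to one as $b\to\infty$.*

*(c) Suppose $\mathcal H$ has an infinite VCL tree. For every $R(n)\to0$ and every learner, some realizable distribution has $\mathbf E\,\mathrm{er}(\hat h_n)>R(n)$ infinitely often.*

**Lemma 7** (Hanneke and Moran, 2026, Section 5). *If $\mathcal H$ has no infinite VCL tree, then for every $P$ there is a measurable classifier $h^\star$ with $\mathcal E(h^\star)=0$ and $\inf_{h\in\mathcal H}\rho(h,h^\star)=0$.*

**Lemma 8** (Hanneke et al., 2021). *There is a learner whose expected error converges to the Bayes risk for every $P$.*

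For $g:\mathcal X^\kappa\to\{0,1\}^\kappa$ and $x\in\mathcal X^m$, let $F_g(x)$ be the set of $z\in\{0,1\}^m$ such that $g(x_{i_1},\dots,x_{i_\kappa})\ne(z_{i_1},\dots,z_{i_\kappa})$ for all pairwise distinct indices. The next lemma applies the one-inclusion predictor as in Bousquet et al. (2021).

**Lemma 9.** *If $\kappa\le b$, then $|F_g(x)|\le(m+1)^b$. There is also a learner, depending on $g$, whose expected error from $m$ examples is at most $2b/m$ under every distribution for which $g$ is valid.*

**Proof.** The set $F_g(x)$ shatters no $\kappa$ coordinates, so the first claim follows from the lemma of Sauer (1972).

Haussler et al. (1994) show that for each $F\subseteq\{0,1\}^{m+1}$ of VC dimension at most $b$, some rule predicts any coordinate from the others and errs on at most $b$ coordinates of each $z\in F$. Fix one such rule for each $F$. Randomly permute the $m$ training points together with the test point, and apply the rule for the set $F_g$ of the permuted sequence. By validity, the true labels lie in this set almost surely. By exchangeability, the error probability is at most $b/(m+1)$. Taking the majority prediction over all permutations at most doubles this probability. ∎

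The following inequality is a variant of one used by Hanneke and Moran.

**Lemma 10.** *Let $P$ be Bayes-realizable, let $f$ be a majority vote of $f_1,\dots,f_r$, and let $G\subseteq\{1,\dots,r\}$ have size at least $3r/4$. Then $\mathcal E(f)\le\frac4r\sum_{t\in G}\mathcal E(f_t)$.*

**Proof.** If $f(x)\ne h^\star(x)$, then at least $r/4$ indices $t\in G$ have $f_t(x)\ne h^\star(x)$. Now apply (1). ∎

**Lemma 11.** *An event with probability at least $1/2$ under $Q$ has probability at least $\frac14e^{-2\mathrm{KL}(Q\|Q')}$ under $Q'$.*

**Proof.** If its $Q'$-probability is $w$, the data processing inequality gives $\mathrm{KL}(Q\|Q')\ge\frac12\ln(1/w)-\ln2$. ∎

## 5 Exceptional Set Lower Bound

We prove a statement that is more general than the second item of Theorem 2.

**Theorem 12.** *Suppose $\mathcal H$ has an infinite Littlestone tree. Fix a learner and a nondecreasing unbounded $\psi$.*

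*(a) There is a $P$ such that, for a universal constant $c_0>0$ and all large $N$,*
$$\lambda_N(A_\psi)\ge c_0\min\{\psi(\sqrt N)^2,\log N\}.$$

*(b) If $\psi(n)/\sqrt{\log n}\to\infty$, there is a $P$ for which $\mathbb N\setminus A_\psi$ is negligible.*

*In both parts, the same conclusion holds almost surely for $\hat A_\psi$, under the same $P$.*

For a gauge, the bound in (a) is $\Omega(\psi(N)^2)$, as Theorem 2 requires.

**Sketch:** We keep the $k$-th bit of a random branch hidden until time $n_k$. An error on that bit costs about $4^{-k}n_k^{-1/2}$. This is at least $e^{-O(k)}n^{-1/2}$ throughout the $2k$ doublings before $n_k$. The first $K$ bits therefore produce order $K^2$ exceptional doublings when $\psi$ is of order $K$.

**Formal Proof:** Let $m_1,m_2,\dots$ be positive integers with $n_k:=4^km_k\le m_{k+1}$. Put
$$I_k=\{m_k+1,\dots,n_k\},\qquad \Lambda_K=\sum_{k\le K}\lambda(I_k),\qquad \varepsilon_k=\tfrac12\,4^{-k}n_k^{-1/2}.$$
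Then $k/2\le\lambda(I_k)\le2k$, so $\Lambda_K\ge K^2/4$.

**Lemma 13.** *For every learner there is a $P$ such that, for each $d\ge1$, the set*
$$D_d=\bigcup_k\{n\in I_k:\mathbf E\,\mathcal E(\hat h_n)<\varepsilon_{k+d-1}\}$$
*satisfies $\limsup_K\lambda_{n_K}(D_d)/\Lambda_K\le\frac43\,2^{-d}$. The same bound holds almost surely when the expectation is removed from the definition of $D_d$.*

**Proof.** For $y\in\{0,1\}^{\mathbb N}$, define $P_y$ as follows. Draw a finite binary string $u$, giving each string of length $k-1$ probability $p_k=2\cdot4^{-k}$, and set $X=x_u$. If $u=y_{<k}$, let $Y=y_k$ with probability $(1+n_k^{-1/2})/2$. If $u$ is not a prefix of $y$, let $Y$ be a fair coin. Since $\mathcal H$ realizes every finite part of the branch,
$$\mathcal E(f)=\sum_kp_kn_k^{-1/2}\,\mathbb 1[f(x_{y_{<k}})\ne y_k].\tag{2}$$
This identity holds even if different nodes carry the same point.

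Fix $d$. Say that $f$ *passes at $k$* if $f(x_{y_{<l}})=y_l$ for $k\le l<k+d$. By (2), a classifier that does not pass has excess risk at least $4\varepsilon_{k+d-1}$. Given $f$ and $y_{<k}$, exactly one value of the block $(y_k,\dots,y_{k+d-1})$ makes $f$ pass.

Now draw $y$ uniformly, and then draw the data from $P_y$. Let $\mathcal F_k$ be generated by $y_{<k}$ and the first $n_k$ examples. Let $\pi_k\ge2^{-d}$ be the largest conditional probability of a value of the block, given $\mathcal F_k$. Then $\mathbf E\pi_k$ is the success probability of the best $\mathcal F_k$-measurable guess of the block.

If the labels at all nodes $y_{<l}$ with $l\ge k$ were fair coins, every such guess would succeed with probability $2^{-d}$. For each $y$, the divergence of the true law of $n_k$ examples from this modified law is at most
$$n_k\sum_{l\ge k}p_l/n_l\le\tfrac83\,4^{-k}.$$
Pinsker's inequality gives $\mathbf E\pi_k\le2^{-d}+2^{1-k}$. Hence $\sum_k(\pi_k-2^{-d})$ has finite expectation, and $\pi_k\to2^{-d}$ almost surely.

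Let $\xi_k=\lambda(\{n\in I_k:\hat h_n\text{ passes at }k\})$. This variable is $\mathcal F_{k+d}$-measurable, lies in $[0,2k]$, and satisfies $\mathbf E[\xi_k\mid\mathcal F_k]\le\pi_k\lambda(I_k)$. Along each residue class modulo $d$, the variables $\xi_k-\mathbf E[\xi_k\mid\mathcal F_k]$ are martingale differences. By Azuma's inequality and the Borel–Cantelli lemma, their sum over $k\le K$ is almost surely $o(K^2)$. Thus
$$\limsup_K\frac1{\Lambda_K}\sum_{k\le K}\xi_k\le2^{-d}\quad\text{almost surely}.\tag{3}$$

By Fubini's theorem, we can fix $y$ so that (3) holds almost surely under $P=P_y$ for all $d$. This proves the almost-sure claim.

The ratios in (3) are at most one, so Fatou's lemma gives the same bound with $\mathbf E\xi_k$ in place of $\xi_k$. By Markov's inequality, the $n\in I_1\cup\dots\cup I_K$ at which $\hat h_n$ passes with probability at least $3/4$ have total weight at most $(\frac43\,2^{-d}+o(1))\Lambda_K$. Every other $n\in I_k$ has $\mathbf E\,\mathcal E(\hat h_n)\ge\varepsilon_{k+d-1}$. ∎

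**Proof of Theorem 12.** Set $n_0=1$. For (a), let $m_k$ be the least integer $m\ge n_{k-1}$ with $\psi(m)\ge3k$. For $n\in I_k$,
$$\varepsilon_k\ge\tfrac12\,8^{-k}n^{-1/2}>e^{-3k}n^{-1/2}\ge R_\psi(n).$$
Lemma 13 with $d=1$ gives $\lambda_{n_K}(A_\psi)\ge\Lambda_K/4\ge K^2/16$ for large $K$.

Given $N$, take $K=\lfloor\min\{\psi(\sqrt N)/3,\sqrt{\log N}/2\}\rfloor$. For $k\le K$ we have $m_k\le\max\{n_{k-1},\lceil\sqrt N\rceil\}$. Hence $n_K\le\lceil\sqrt N\rceil2^{K(K+1)}\le N$ for large $N$, which proves (a).

For (b), take $m_k=n_{k-1}$. Then $n_k=2^{k(k+1)}$, and the sets $I_k$ partition $\{2,3,\dots\}$. For fixed $d$ and $n\in I_k$, we have $k=O(\sqrt{\log n})$ and $\sqrt n\,\varepsilon_{k+d-1}\ge e^{-O(k)}$. So all large $n\notin A_\psi$ lie in $D_d$. Since $\Lambda_{K+1}/\Lambda_K\to1$,
$$\limsup_N\frac{\lambda_N(\mathbb N\setminus A_\psi)}{\log N}\le\tfrac43\,2^{-d}$$
for every $d$, which proves (b). The same arguments apply to $\hat A_\psi$. ∎

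## 6 Exceptional Set Upper Bound

We first explain the idea in a simple case.

**Finitely many classifiers:** Suppose we have $r$ classifiers, one of which is Bayes optimal. From $n$ examples we can discard those whose excess risk is much larger than $n^{-1/2}$, and let the rest vote. If the vote has excess risk above $4\delta n^{-1/2}$, Lemma 10 shows that a quarter of the voters have excess risk above $\delta n^{-1/2}$. These voters are discarded within about $\log(1/\delta)$ further doublings. The vote can thus be poor on only about $\log r\cdot\log(1/\delta)$ doublings.

**General classes:** We replace the classifiers by $\mathrm{poly}(1/\delta)$ cells, each so small that optimizing within it costs only $\delta n^{-1/2}$. The count becomes $\log^2(1/\delta)$. The cells must be refined as $n$ grows, and a discarded cell must not become plausible again. A tree whose edges shrink quickly has both properties.

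Section 6.1 analyzes one such tree, Section 6.2 constructs the trees, and Section 6.3 assembles the learner. In the first two subsections, $P$ is Bayes-realizable, so $\mathcal E\ge0$.

### 6.1 Voting in a Regular Tree

Consider a rooted tree $T$ with levels $T_0,T_1,\dots$, in which each node $v$ carries a classifier $f_v$. Nodes need not have children. Write $v^-$ for the parent of $v$.

**Definition 14.** For an integer $B\ge2$, the tree is *$B$-regular* if:

- **(T1)** $|T_i|\le2^{6Bi}$ for all $i$;
- **(T2)** $\rho(f_v,f_{v^-})\le16^{-i}$ for all $i>B$ and $v\in T_i$;
- **(T3)** for every $j\ge B$, some $u\in T_j$ has $\mathcal E(f_u)\le16^{-j}$.

For $v\in T_i$ and $j\ge i$, let $\mathrm{Cell}_j(v)$ be the set of descendants of $v$ in $T_j$, counting $v$ as its own descendant.

At *stage $j$* we receive a sample $S\sim P^{64^j}$. For $0\le k\le j$, the procedure $\mathrm{Vote}_k$ works as follows.

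1. For each $v\in T_k$ with a nonempty cell, choose $u(v)\in\mathrm{Cell}_j(v)$ whose classifier has least empirical risk.
2. Call $v$ a *voter* if $\widehat{\mathrm{er}}_S(f_{u(v)})\le\min_{u\in T_j}\widehat{\mathrm{er}}_S(f_u)+2k\,8^{-j}$.
3. Return the majority vote of $f_{u(v)}$ over the voters.

In particular, $\mathrm{Vote}_0$ is empirical risk minimization over $T_j$. Let $a_{k,j}$ denote $8^j$ times the excess risk of the output.

Fix a $B$-regular tree. Below, $C_B$ denotes a constant that depends only on $B$ and may change between occurrences. For $B\le i\le j$, define
$$e_j(v)=8^j\min_{u\in\mathrm{Cell}_j(v)}\mathcal E(f_u),$$
$$G_{i,j}=\{v\in T_i:e_j(v)\le2^{-i}\},\qquad W_{i,j}=\{v\in T_i:e_j(v)\le4i\},$$
where $\min\emptyset=\infty$. Call stage $j$ *$i$-quiet* if $G_{i,j}=W_{i,j}$, and *$i$-stable* if $|G_{i,j}|\ge\frac34|W_{i,j}|$. These properties do not depend on $S$.

**Lemma 15.** *Let $i\ge B$. Among all stages $j\ge i$, at most $i2^{6Bi}$ are not $i$-quiet, and at most $15Bi^2$ are not $i$-stable.*

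**Proof.** By (T3), each $G_{i,j}$ is nonempty. We claim that $W_{i,j+i}\subseteq G_{i,j}$.

A node $v\in W_{i,j+i}$ has a descendant in $T_{j+i}$ with excess risk at most $4i\,8^{-j-i}$. By (T2), the ancestor in $T_j$ of that descendant has excess risk at most $4i\,8^{-j-i}+16^{-j}/15$. Since $j\ge i\ge2$,
$$e_j(v)\le4i\,8^{-i}+2^{-j}/15\le2^{-i},$$
which proves the claim.

Each residue class modulo $i$ therefore gives a chain of nonempty sets
$$T_i\supseteq W_{i,j}\supseteq G_{i,j}\supseteq W_{i,j+i}\supseteq G_{i,j+i}\supseteq\cdots.$$
A stage that is not quiet removes at least one node from the chain. A stage that is not stable multiplies the size by less than $3/4$. By (T1), each chain has at most $2^{6Bi}$ stages of the first kind and at most $6Bi/\log_2(4/3)\le15Bi$ of the second. ∎

At a stage $j\ge B$, put $Z(v)=8^j(\widehat{\mathrm{er}}_S(f_v)-\mathrm{er}(f_v))$. For an integer $i\ge B$, let $E_i$ be the event that both of the following hold:

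- $|Z(u)|\le i/2$ for all $u\in T_j$;
- if $i\le j$, then $|Z(u)-Z(u')|\le2^{-i}$ whenever $u,u'\in T_j$ have the same ancestor in $T_i$.

**Lemma 16.** *For all $i,j\ge B$, $\mathbf P(E_i^c)\le C_Be^{-i^2/10}$.*

**Proof.** By Hoeffding's inequality, $|Z(v)|\le i/4$ for all $v\in T_{\min\{i,j\}}$, except with probability $2^{6Bi+1}e^{-i^2/8}$.

Let $i<l\le j$ and $v\in T_l$. The difference between the losses of $f_v$ and $f_{v^-}$ lies in $[-1,1]$ and has variance at most $16^{-l}$. Bernstein's inequality, at deviation $2^{-l-1}8^{-j}\le16^{-l}/2$, gives
$$\mathbf P\big(|Z(v)-Z(v^-)|>2^{-l-1}\big)\le2\exp\Big(-\frac{4^{-l-1}}{3\cdot16^{-l}}\Big)=2e^{-4^l/12}.$$
If none of these deviations occurs, $Z$ changes by at most $2^{-i-1}$ along any path from level $i$ to level $j$, and $E_i$ holds. The total failure probability is at most
$$2^{6Bi+1}e^{-i^2/8}+\sum_{l>i}2^{6Bl+1}e^{-4^l/12}\le C_Be^{-i^2/10}.\qquad∎$$

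The next lemma gives bounds that are summable over stages. This is why no iterated logarithm appears in Theorem 3.

**Lemma 17.** *For $j\ge\max\{k,B\}$, we have $\mathbf Ea_{k,j}\le16k+C_B$. Moreover, for every $\ell\ge B$,*
$$\sum_{j\ge\ell,\ j\text{ is }\ell\text{-stable}}\mathbf E\,(a_{\ell,j}-2^{3-\ell})_+\le C_B4^{-\ell},\tag{4}$$
$$\sum_{j\ge\ell}\mathbf E\,(a_{0,j}-2^{3-\ell})_+\le C_B\,\ell\,2^{6B\ell}.\tag{5}$$

**Proof.** Fix $j\ge\max\{k,B\}$ and $i\ge\max\{k,B\}$. We first establish three facts on the event $E_i$.

*(i) We have $a_{k,j}\le16i$.* Comparison with the node in (T3) shows that each voter $v$ satisfies
$$8^j\mathcal E(f_{u(v)})\le2^{-j}+2k+i\le4i.\tag{6}$$
Now apply Lemma 10.

*(ii) If $i\le j$ and $j$ is $i$-quiet, then $a_{k,j}\le2^{3-i}$.* Let $v$ be a voter, and let $w\in T_i$ be the ancestor of $u(v)$. By (6), $w\in W_{i,j}=G_{i,j}$. The node $u(v)$ minimizes empirical risk over $\mathrm{Cell}_j(w)$, since this set is contained in $\mathrm{Cell}_j(v)$. Therefore
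$$8^j\mathcal E(f_{u(v)})\le e_j(w)+2^{-i}\le2^{1-i}.$$
Again apply Lemma 10.

*(iii) If $i=k$ and $j$ is $k$-stable, then $a_{k,j}\le2^{3-k}$.* By (6), all voters lie in $W_{k,j}$. For $v\in G_{k,j}$, the empirical risk of $f_{u(v)}$ exceeds the minimum over $T_j$ by at most $(2^{-k}+k)8^{-j}$, so $v$ is a voter. Such a node also has $8^j\mathcal E(f_{u(v)})\le2^{1-k}$. By stability, these nodes make up at least three quarters of the voters, so Lemma 10 applies.

Fact (i) and Lemma 16 give
$$\mathbf E[a_{k,j}\mathbb 1_{E_i^c}]\le16i\,\mathbf P(E_i^c)+16\sum_{l\ge i}\mathbf P(E_l^c)\le C_Be^{-i^2/11}.\tag{7}$$
Taking $i=\max\{k,B\}$ proves the bound on $\mathbf Ea_{k,j}$.

For (4), let $k=\ell$ and let $\mathcal S$ be the set of $\ell$-stable stages $j\ge\ell$. For (5), let $k=0$ and let $\mathcal S$ be the set of $\ell$-quiet stages $j\ge\ell$. For $j\in\mathcal S$, let $i(j)$ be the largest $i\in[\ell,j]$ such that $j$ is $l$-quiet for all $\ell<l\le i$. By (ii) and (iii), $a_{k,j}\le2^{3-\ell}$ on $E_{i(j)}$.

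If $i(j)=i$, then either $j=i$ or $j$ is not $(i+1)$-quiet. Lemma 15 and (7) now yield
$$\sum_{j\in\mathcal S}\mathbf E\,(a_{k,j}-2^{3-\ell})_+\le C_B\sum_{i\ge\ell}\big(1+(i+1)2^{6B(i+1)}\big)e^{-i^2/11}\le C_B4^{-\ell}.$$
This proves (4). In (5), at most $\ell2^{6B\ell}$ stages remain, and each contributes at most $C_B$. ∎

### 6.2 Regular Trees from Unlabeled Data

Suppose $\mathcal H$ has no infinite VCL tree. Let $U,V,V'$ be three independent i.i.d. sequences from $P_X$. For each nonempty binary string $s$, of length $b$, we construct a tree $T^s$.

Let $g$ be the map that Lemma 6(b) assigns to the sample $(U_{\le b},s)$. The candidate nodes at level $i\ge1$ are the labelings $z\in F_g(V_{\le32^i})$. For $i\ge2$, the parent of $z$ is its restriction to the first $32^{i-1}$ coordinates. The nodes at level one are children of a root, which carries the zero classifier. Let $f_z$ be the output of the learner of Lemma 9 on $(V_{\le32^i},z)$.

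At each level $i>b$, delete $z$ and all its descendants if $f_z$ and $f_{z^-}$ disagree on more than a fraction $16^{-i}/2$ of $V'_{\le32^i}$. The remaining nodes form $T^s$. By Lemma 9,
$$|T^s_i|\le(32^i+1)^b\le2^{6bi}.\tag{8}$$

The *forest* is the family of all the trees $T^s$, ordered by the length of $s$ and then lexicographically. Call the forest *$B$-regular* if there is an $s$ with $|s|\le B$ such that:

- $T^s$ is $B$-regular;
- in every earlier tree, all nodes at levels $j\ge B$ have excess risk at least $1/B$.

By (T3), such an $s$ is unique. We call $T^s$ the *leading tree*.

**Lemma 18.** *The probability that the forest is $B$-regular tends to one as $B\to\infty$.*

**Proof.** Fix $s$ and condition on $U$ and $V$. By a Chernoff bound, a candidate $z$ at level $i>|s|$ with $\rho(f_z,f_{z^-})>16^{-i}$ survives with probability at most $e^{-2^i/8}$. The number of candidates obeys the bound in (8). By Borel–Cantelli, almost surely each tree satisfies the inequality in (T2) at all sufficiently large levels.

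For such a tree, let $d_j$ be the least excess risk at level $j$, with $d_j=\infty$ if that level is empty. For all large $j$ and all $j'>j$, we have $d_j\le d_{j'}+16^{-j}$. So either $\liminf_jd_j>0$, or $d_j\le16^{-j}$ for all large $j$.

It remains to show that almost surely some tree has $\liminf_jd_j=0$. Indeed, the first such tree then makes the forest $B$-regular for all large $B$.

Take $h^\star$ from Lemma 7. The law $Q$ of $(X,h^\star(X))$, for $X\sim P_X$, is realizable. Consider the string $s=h^\star(U_{\le b})$. By Lemma 6(b), its map $g$ is valid for $Q$ with probability tending to one as $b\to\infty$. Condition on a value of $U$ for which this holds.

The labelings $z_i=h^\star(V_{\le32^i})$ then almost surely form a path of candidates, and $\mathbf E\rho(f_{z_i},h^\star)\le2b\,32^{-i}$. In particular, $\mathcal E(f_{z_i})\to0$ almost surely. For $i>b$, the expected disagreement of $f_{z_i}$ with its parent is at most $66b\,32^{-i}$. By Markov's inequality, the probability that any node of the path is deleted is at most
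$$\sum_{i>b}132b\,2^{-i}=132b\,2^{-b}.$$
Letting $b\to\infty$ completes the proof. ∎

### 6.3 Proof of the Upper Bound in Theorem 2

The learner has parameters $k_j\in\{0,\dots,j\}$. When $6\cdot64^j\le n<6\cdot64^{j+1}$ with $j\ge1$, it returns the classifier $H_j$ defined below. For smaller $n$ it returns the zero classifier.

> **Stage $j$.**
> 1. Build $2^j$ independent forests, restricted to strings of length at most $j$ and to levels at most $j$.
> 2. Take a fresh sample $S$ of size $64^j$. In each forest, select the first tree having a level-$j$ node whose empirical risk is within $2^{-j}$ of the least empirical risk at level $j$ in that forest. Run $\mathrm{Vote}_{k_j}$ on that tree and $S$. If the forest has no level-$j$ node, use the zero classifier.
> 3. Let $M_j$ be the majority vote of these $2^j$ classifiers.
> 4. Run $2^j$ copies of the learner of Lemma 8, each on $32^j$ fresh examples. Let $M'_j$ be the output with least empirical risk on a fresh sample $S'$ of size $64^j$.
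> 5. Set $H_j=M'_j$ if $\widehat{\mathrm{er}}_{S'}(M'_j)<\widehat{\mathrm{er}}_{S'}(M_j)-2^{-j}$. Otherwise set $H_j=M_j$.

Each restricted forest uses $j+2\cdot32^j\le3\cdot32^j$ points, so $6\cdot64^j$ examples suffice. Throughout stage $j$, we have $\sqrt n\le20\cdot8^j$. In the analysis, each restricted forest is viewed as part of an infinite one. No independence between stages is needed.

**Lemma 19.** *For each $P$ there is a sequence $\nu_j=O(e^{-c2^j})$, with $c>0$, such that the following hold for any choice of the parameters $k_j$.*

*(a) If $P$ is not Bayes-realizable, then $\mathbf P(\mathcal E(H_j)>0)\le\nu_j$.*

*(b) If $P$ is Bayes-realizable, fix $B=B(P)\ge2$ for which a forest is $B$-regular with probability at least $0.9$. Let $j\ge B$, and let $\mathcal U$ be a set of $B$-regular forests having probability at least $0.8$. With probability at least $1-\nu_j$,*
$$8^j\mathcal E(H_j)\le\frac4{2^j}\sum_{t:\ \text{forest }t\text{ is in }\,\mathcal U}a^{(t)}_{k_j,j},\tag{9}$$
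*where $a^{(t)}_{k_j,j}$ refers to the leading tree of forest $t$. Consequently, for every $\delta\ge0$,*
$$\mathbf E\,(8^j\mathcal E(H_j)-4\delta)_+\le4\,\mathbf E\big[\mathbb 1_{\mathcal U}\,(a_{k_j,j}-\delta)_+\big]+8^j\nu_j.\tag{10}$$
*The expectation on the right is over one forest and an independent sample.*

**Proof.** It suffices to consider large $j$. By Hoeffding's inequality, except with probability $O(e^{-c2^j})$, all $2^j+1$ classifiers evaluated on $S'$ have empirical risk within $2^{-j-1}$ of their true risk. In that case $\mathrm{er}(H_j)\le\mathrm{er}(M_j)$. Also, $\mathrm{er}(H_j)$ exceeds the least risk among the copies in Step 4 by at most $2^{1-j}$.

In case (a), let $\gamma>0$ be the gap between $\inf_{\mathcal H}\mathrm{er}$ and the Bayes risk. For large $j$, each copy independently has excess risk at most $-\gamma/2$ with probability at least $1/2$. This proves (a).

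For (b), the bound (8) shows that the restricted forests have $2^{O(j^2)}$ level-$j$ nodes in total. Their empirical risks on $S$ are all accurate to within $2^{-j-2}$, except with probability $2^{O(j^2)}e^{-16^j/8}$.

Suppose they are accurate, and consider a $B$-regular forest. Its leading tree qualifies in Step 2, because $16^{-j}+2^{-j-1}\le2^{-j}$. No earlier tree qualifies once $1/B>2^{1-j}$. So the leading tree is selected.

By Hoeffding's inequality, at least three quarters of the forests belong to $\mathcal U$, except with probability $e^{-2^j/200}$. Lemma 10 now gives (9). The sum in (9) has at most $2^j$ terms, and $\mathcal E\le1$, so (10) follows. ∎

**Proof of Theorem 2, item 1.** Let $k_j$ be the least power of two that is at least $2\psi(6\cdot64^{j+1})+11$. For the finitely many $j$ at which this exceeds $j$, use $k_j=j$ instead. For all large $j$ and all $n$ in stage $j$,
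$$k_j=O(\psi(n))\qquad\text{and}\qquad 8^{-j}2^{6-k_j}\le R_\psi(n).\tag{11}$$
If $P$ is not Bayes-realizable, Lemma 19(a) and Borel–Cantelli prove all the claims with a finite set $A$.

Suppose $P$ is Bayes-realizable, and take $B$ from Lemma 19(b). For $k\ge B$, let
$$\mathcal J_k=\big\{j\ge k:\ \mathbf P(\text{the forest is }B\text{-regular and }j\text{ is not }k\text{-stable for its leading tree})>0.1\big\}.$$
By Lemma 15, these probabilities sum over $j$ to at most $15Bk^2$. Thus $|\mathcal J_k|\le150Bk^2$.

Choose $j_0$ so that, for $j\ge j_0$, the parameter $k_j$ is the power of two specified above and $B\le k_j\le j$. Call stage $j$ *excluded* if $j<j_0$ or $j\in\mathcal J_{k_j}$. From $j_0$ onward, the $k_j$ are nondecreasing powers of two. Summing a geometric series shows that at most $j_0+200Bk_J^2$ stages $j\le J$ are excluded.

Let $A_0$ be the set of sample sizes in excluded stages. Each stage has $\lambda$-weight at most $5$, so (11) gives $\lambda_N(A_0)=O(\psi(N)^2)$.

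At a stage that is not excluded, let $\mathcal U$ consist of the $B$-regular forests for whose leading tree $j$ is $k_j$-stable. This set has probability at least $0.8$. Apply (10) with $\delta=2^{3-k_j}$, group the stages by the value of $k_j$, and use (4) conditionally on the forest. This gives
$$\sum_{j\text{ not excluded}}2^{k_j}\,\mathbf E\,\big(8^j\mathcal E(H_j)-2^{5-k_j}\big)_+\le4C_B\sum_{k\ge B}2^{-k}+\sum_j16^j\nu_j<\infty.$$
Along the stages that are not excluded, $2^{k_j}(8^j\mathcal E(H_j)-2^{5-k_j})_+$ therefore tends to zero both in mean and almost surely. Hence the bound $8^j\mathcal E(H_j)\le2^{6-k_j}$ eventually holds along these stages, both in expectation and almost surely.

By (11), $A_\psi\setminus A_0$ is finite and $\hat A_\psi\setminus A_0$ is almost surely finite. Take $A=A_0\cup A_\psi$.

Finally, apply (10) with $\delta=0$ and with $\mathcal U$ the set of all $B$-regular forests. The first claim of Lemma 17 gives $\mathbf E\,\mathcal E(\hat h_n)=O(\psi(n)n^{-1/2})$. ∎

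## 7 Typical Rates

**Proof of Theorem 1.** The upper bounds in items 1 and 2 hold at all sample sizes, by Hanneke and Moran (2026, Theorems 2 and 3). The lower bounds in these two items adapt their constructions. We use the fact that a union of two negligible sets is negligible.

*Item 1.* Choose a point at which two concepts differ. Consider the two distributions concentrated on this point that give label $1$ probability $1/3$ and $2/3$. Any fixed sequence of $n$ labels has probability at least $3^{-n}$ under both, and the learner's output on it has excess risk $1/3$ under one of them. So for every $n$, one of the two distributions has $\mathbf E\,\mathcal E(\hat h_n)\ge3^{-n-1}$. For one of them, this happens on a set that is not negligible.

*Item 2.* Every infinite class has an infinite eluder sequence (Hanneke, 2024). That is, there are distinct points $x_i$, labels $y_i$, and concepts $h_i$ such that $h_i(x_l)=y_l$ for $l<i$ and $h_i(x_i)\ne y_i$.

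Give $x_l$ mass $2^{-l}$. Under $P_0$, let its label be $y_l$ with probability $2/3$. Under $P_i$, let its label be $h_i(x_l)$ with probability $2/3$. These distributions are Bayes-realizable, and $\mathrm{KL}(P_i\|P_0)\le2^{-i}$.

Suppose a learner has typical rate $e^{-n}$, and fix $i$. Outside a negligible set of $n$, the event $\hat h_n(x_i)=h_i(x_i)$ has probability at least $1/2$ under $P_i$. For those $n$, Lemma 11 shows that the expected excess risk under $P_0$ is at least $\frac{2^{-i}}{12}\exp(-2^{1-i}n)$. For large $i$, this contradicts the assumed bound $Ce^{-cn}$ under $P_0$.

*Item 3.* Suppose $\psi(n)=o(\sqrt{\log n})$, and define
$$\phi(t)=\sup_{u>0}\ \max\{\psi(u),\log\log u\}\cdot\min\Big\{1,\sqrt{\log t/\log u}\Big\}.$$
Then $\phi\ge\psi$, the function $\phi$ is nondecreasing and unbounded, and $\phi(t)/\sqrt{\log t}$ is nonincreasing with limit zero. So $\phi$ is a gauge with $\phi(N)^2=o(\log N)$. Theorem 2 applied to $\phi$ gives typical rate $R_\psi$.

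Conversely, suppose $\psi(n)\ne o(\sqrt{\log n})$, and put $\phi(t)=\psi(\sqrt t)/2$. For all $C,c>0$, we eventually have $CR_\psi(cn)\le R_\phi(n)$. By Theorem 12(a), each learner has a distribution with
$$\lambda_N(A_\phi)\ge c_0\min\{\psi(N^{1/4})^2/4,\ \log N\}$$
for large $N$. The right side is not $o(\log N)$.

*Item 4.* Suppose a learner has typical rate $R$. Given $n$ examples, compute $\hat h_m$ for all $\sqrt n\le m\le n/2$ from the first half, and return the one with least empirical risk on the second half.

This range of $m$ has weight $\Omega(\log n)$. For each realizable $P$ and all large $n$, it therefore contains an $m$ at which the rate holds. By Hoeffding's inequality, the new learner has expected error at most $CR(c\sqrt n)+O(\sqrt{\log n/n})$. This is eventually at most $\sqrt{R(n^{1/4})}+n^{-1/4}$, contradicting Lemma 6(c). ∎

## 8 Almost-Sure Rates

**Proof of Theorem 3.** We begin with the main item.

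*Item 2.* Use the learner of Section 6.3 with $k_j=0$. We claim that for all large $\ell$,
$$\sum_j\mathbf E\,(8^j\mathcal E(H_j)-2^{5-\ell})_+<\infty.$$
If $P$ is not Bayes-realizable, this follows from Lemma 19(a). Otherwise it follows from (5) and (10), with $\mathcal U$ the set of all $B$-regular forests. Consequently
$$\mathbf E\sup_{j\ge J}8^j\mathcal E(H_j)_+\le2^{5-\ell}+\sum_{j\ge J}\mathbf E\,(8^j\mathcal E(H_j)-2^{5-\ell})_+,$$
and the right side tends to $2^{5-\ell}$ as $J\to\infty$. Letting $\ell\to\infty$ and using $\sqrt n\le20\cdot8^j$ proves the stated limit. The suprema decrease in $N$, so they also tend to zero almost surely.

For the lower bound, given $R(n)=o(n^{-1/2})$, choose a nondecreasing unbounded $\psi$ with $R\le R_\psi$ eventually. Theorem 12(a) gives a distribution under which $\hat A_\psi$ is almost surely infinite.

*Item 1.* Use the same learner with simpler trees. Let $T^s$ be an infinite path, all of whose nodes carry the classifier that Lemma 6(a) returns on $(U_{\le|s|},s)$.

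If $P$ is Bayes-realizable, Lemmas 6(a) and 7 show that almost surely one of these classifiers has excess risk zero. Thus (8) and Lemma 18 hold for this forest. The proof of Lemma 19 uses no other property of the construction.

By (T3), the classifier of the leading tree has excess risk zero, so the right side of (9) vanishes. Together with Lemma 19(a), this gives $\mathbf P(\mathcal E(H_j)>0)\le\nu_j$ for every $P$ and all large $j$. Borel–Cantelli completes the argument.

*Item 3.* Suppose a learner has almost-sure rate $R$. Under every realizable $P$, we then have $\mathbf P(\mathrm{er}(\hat h_m)\le R(m))\to1$. Given $n$ examples, put $m=\lfloor\sqrt n\rfloor$ and take the majority vote of $m$ independent runs on $m$ examples each. By Hoeffding's inequality and Lemma 10, its expected error is eventually at most $4R(m)+e^{-m/200}$. This contradicts Lemma 6(c). ∎

## 9 Optimal Exceptional Sets Are Incompatible with Root Rates

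The idea behind Theorem 4 is that a learner with rate $n^{-1/2}$ must respond to weak evidence on a line in a finite plane. It therefore sometimes responds to pure noise on that line. We penalize this response at one point at a time, choosing the points so that many lines remain available.

**Proof of Theorem 4.**

*The class.* For a prime $q$, a *line* in $\mathbb F_q^2$ is the graph of an affine function. There are $q^2$ lines, each has $q$ points, and two lines share at most one point. A *history* is a finite sequence $\sigma=((q_1,L_1),\dots,(q_d,L_d))$, where $q_i$ is prime and $L_i$ is either a line in $\mathbb F_{q_i}^2$ or empty.

Let $\mathcal X$ be the countable set consisting of a point $x_0$ and a separate copy $\Pi(\sigma,q)$ of $\mathbb F_q^2$ for each history $\sigma$ and prime $q$. The concept $h_\sigma$ equals $1$ exactly on the sets $L_i\subseteq\Pi(\sigma_{<i},q_i)$. Let $\mathcal H$ consist of all the $h_\sigma$.

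A shattered set lies in the support of some $h_\sigma$. It cannot meet two planes, since label $1$ at the point in the later plane forces label $1$ at the point in the earlier one. Within a plane, two positive points determine the line. So the VC dimension is at most $2$.

To obtain an infinite Littlestone tree, query a fixed point of $\Pi(\sigma,2)$ at history $\sigma$. According to the label, extend $\sigma$ by a line through that point or by the empty set.

*Reduction to one plane.* Fix a learner and the gauge $\psi$. A *state* is a pair $(\sigma,Q)$ with three properties: $Q$ is supported on $x_0$ and the planes used by $\sigma$; the point $x_0$ has positive mass and label $0$; and $h_\sigma$ is a Bayes classifier for $Q$. The empty history, with all mass at $x_0$, is a state.

We claim the following for every state, every integer $t\ge1$, and every $p>0$ smaller than the mass of $x_0$. One can move mass $p$ from $x_0$ to a new plane, and extend the history, to reach a state in which at least one of these holds:

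- **(α)** $\mathbf E\,\mathcal E(\hat h_n)>t/\sqrt n$ for some $n\ge t$;
- **(β)** $\lambda_{N'}(A_\psi)\ge t\,\psi(N')^2$ for some $N'\ge t$.

The claim implies the theorem. Each alternative is witnessed by finitely many strict inequalities for the quantities $\mathbf E\,\mathcal E(\hat h_n)$, and the $n$-th quantity is $(n+2)$-Lipschitz in the distribution under total variation. Apply the claim for $t=1,2,\dots$, with masses decreasing fast enough that all earlier witnesses persist in the limit. The limiting distribution satisfies (α) or (β) for every $t$, so it violates one of the two guarantees.

*Parameters.* To prove the claim, choose $C$ with $\psi(n^4)\le C\psi(n)$ for all $n\ge1$, and set
$$\kappa=200t^2/p,\qquad M=\lceil4\kappa\rceil,\qquad D=\lceil4tC^2M\rceil.$$
Let $q$ be a sufficiently large prime, and let $N$ be the least integer with $\psi(N)\ge Mq$. Then $N\ge t$ and
$$\psi(N^2)\le\psi((N-1)^4)\le CMq.$$
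Also $q^2=o(\log N)$ as $q\to\infty$, by the assumption on $\psi$.

Put $r=Dq$, $m_i=N2^{Mqi}$, and $J_i=\{m_{i-1}+1,\dots,m_i\}$. For large $q$, we have $m_r\le N^2$ and $\lambda(J_i)\ge Mq/2$.

*Choice of points.* We successively choose distinct points $z_1,\dots,z_r\in\Pi(\sigma,q)$. Let $Q_i$ be obtained from $Q$ by moving mass $p$ from $x_0$ and spreading it uniformly over this plane. At $z_l$, for $l\le i$, label $1$ has probability $\frac12-\frac14m_l^{-1/2}$. Elsewhere in the plane the labels are fair coins. With the history extended by $(q,\emptyset)$, each $Q_i$ is a state.

Suppose $z_1,\dots,z_{i-1}$ have been chosen and that $a\ge q$ lines avoid them. Fix one such line $L$. For $n\in J_i$, define $Q_{i,n}$ by changing $Q_{i-1}$ so that label $1$ has probability $(1+\theta_n)/2$ on $L$, where
$$\theta_n=\frac{8tq}{p\sqrt n}\le1.$$
With the history extended by $(q,L)$, this is also a state. If any $Q_{i,n}$ satisfies (α), we are done. Otherwise, (1) gives
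$$\frac1q\sum_{z\in L}\mathbf P_{Q_{i,n}}(\hat h_n(z)=0)\le\frac18\qquad\text{for all }n\in J_i.$$

Average this inequality over $n\in J_i$ with weights $1/n$, and apply Markov's inequality twice. For at least $q/2$ points $z\in L$, the set
$$J_i(z)=\{n\in J_i:\mathbf P_{Q_{i,n}}(\hat h_n(z)=1)\ge1/2\}$$
has weight at least $\lambda(J_i)/2$.

Every other line meets $L$ at most once. So one of these points lies on at most $1+2a/q\le3a/q$ of the $a$ available lines. Choose that point as $z_i$. Since $q^2(1-3/q)^{Dq}\ge q$ for large $q$, the process continues for all $r$ steps.

*Verification of (β) under $Q_r$.* Fix $i\le r$ and $n\in J_i(z_i)$. The distributions $Q_{i,n}$ and $Q_r$ have the same marginal and agree outside the new plane. At a point $z$ of that plane, their probabilities of label $1$ differ by at most
$$\tfrac12\theta_n\mathbb 1[z\in L]+\tfrac14m_i^{-1/2},$$
and the probability under $Q_r$ lies in $[1/4,1/2]$. Bounding Bernoulli divergence by $\chi^2$ divergence gives
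$$n\,\mathrm{KL}(Q_{i,n}\|Q_r)\le np\Big(\frac{3\theta_n^2}q+\frac1{m_i}\Big)\le\frac{192t^2q}p+1\le\kappa q.$$

By Lemma 11, $\hat h_n(z_i)=1$ with probability at least $\frac14e^{-Mq/2}$ under $Q_r$. Since $m_i\le2^{Mq}n$, for large $q$ we obtain
$$\mathbf E\,\mathcal E(\hat h_n)\ge\frac p{8q^2}\,2^{-Mq/2}e^{-Mq/2}n^{-1/2}>e^{-Mq}n^{-1/2}\ge R_\psi(n).$$
Thus $A_\psi$ contains every $J_i(z_i)$, and
$$\lambda_{N^2}(A_\psi)\ge DMq^2/4\ge t\,(CMq)^2\ge t\,\psi(N^2)^2.$$
This is (β), which proves the claim. ∎

## 10 Conclusions and Future Directions

For every class in the super-root category and every gauge $\psi$, improving on $n^{-1/2}$ by a factor $e^{-\psi(n)}$ costs $\Theta(\psi(N)^2)$ exceptional doublings up to $N$. The four optimal rates at typical sample sizes are $e^{-n}$, $e^{-o(n)}$, $n^{-1/2}e^{-o(\sqrt{\log n})}$, and arbitrarily slow. The three optimal almost-sure rates are eventually zero, $o(n^{-1/2})$, and arbitrarily slow.

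Several questions remain. The learner in Theorem 2 depends on $\psi$, and we do not know whether one learner can serve all gauges. The constant in its exceptional set bound depends on $P$, and it would be useful to characterize the classes for which it can be made uniform. Finally, Theorem 4 shows that some loss relative to $n^{-1/2}$ can be necessary at exceptional sample sizes, but it does not determine the smallest possible loss.
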